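# Optimal Error Exponents of the Stochastic Block Model with Side Information and Known Community Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the error probability of community detection can decay in a stochastic block model with node features and known community sizes. Zhao, Sima and Huang found this exponent for exact recovery of two symmetric communities, under an extra condition on the graph. We find it for any fixed number of communities, arbitrary proportions and positive connectivities, every diverging degree, and every number $r=o(n)$ of tolerated mistakes, everywhere above the recovery threshold. Polynomial-time estimators approach the exponent arbitrarily closely. It has a closed form for exact recovery, and it exceeds the node-by-node Chernoff exponent by a constant factor for every $r$. For two communities it is the value of an explicit convex program. In that case every estimator that respects the known sizes, including maximum likelihood, is strictly suboptimal as soon as one mistake is tolerated.**

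## I. Introduction

Community detection infers hidden node labels from a graph, often with the help of features attached to the nodes. In the stochastic block model (SBM), the parameters for which the labels can be recovered are well understood. A finer question is how small the probability of failure can be made.

Zhao, Sima and Huang [1] studied this question for two communities of equal size. In their sparse model the edge probabilities are $a\log n/n$ and $b\log n/n$, and each node carries $\gamma\log n$ features drawn from $p_1$ or $p_2$. Put
$$\mu=\gamma D_{1/2}(p_1\|p_2)+(\sqrt a-\sqrt b)^2-2 .$$
Their main theorem bounds the error probability of exact recovery by $n^{-\mu+o(1)}$ when $\mu>0$. It gives a matching lower bound when
$$(\sqrt a-\sqrt b)^2-2>3(ab)^{1/3}(a^{1/6}-b^{1/6})^2, \tag{1}$$
and they ask whether (1) can be relaxed.

We determine the optimal exponent for $K$ communities of known sizes, at every diverging degree, when failure means more than $r$ misclassified nodes. The special case $K=2$, $r=0$ replaces (1) by a necessary and sufficient condition, and gives the correct exponent where $\mu$ is not correct. For $r\ge1$ a new effect appears. An optimal estimator for two communities must use the known sizes, but it must also be allowed to output a labeling with the wrong sizes. At $r=1$ this doubles the exponent.

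Section II discusses earlier work and Section III defines the model. Section IV proves the general result and evaluates it for exact recovery. Section V treats two communities at every tolerance, and Section VI concludes.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Hamming distance is $\mathrm{dist}$. The probability simplex in $\mathbb R^K$ is $\Delta$, with vertices $\mathbf e_k$. The Kullback–Leibler divergence is $D$, and $D_{1/2}(p\|q)=-2\log\sum_x\sqrt{p(x)q(x)}$. For an adjacency matrix $Z$, the number of edges inside a set $U$ is $Z(U)$, and the number of neighbors of $i$ in $U$ is $Z(i,U)$. The *radius* of a nonempty set $F\subseteq[K]^N$ is $\min_{z\in[K]^N}\max_{f\in F}\mathrm{dist}(z,f)$. The *composition* of a word is its vector of label counts.

## II. Related Works

The exact recovery threshold was found in [2] for two symmetric communities and in [3] for the general SBM. Thresholds with side information appear in [4], [5], [6], and in [7] for the model of [1]. These results locate the point where the error probability starts to vanish, but do not give its optimal exponent. Esposito [8] bounds the exact recovery risk at finite $n$ in a balanced two-community model with Gaussian weights.

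The optimal expected or typical number of misclassified nodes is studied in [9], [10], [11]. We study the probability of exceeding a given number. For independent testing problems, that probability is governed by a sum of Chernoff informations [12]. Known sizes couple the nodes, and Theorem 2 shows that the coupling changes the exponent.

Several of our tools are standard. Geometric mixtures and change of measure come from the theory of testing exponents [13]. The initial estimate uses Grothendieck's inequality as in [14], and the max-norm constraint of [15]. Local refinement follows [2], [3], [11], and its analysis through the sparsity of small sets is also known (see [10], [16]). Section V uses the shifting method of extremal set theory [17]. The contributions of this paper are the exponent (5), the matching bounds, and its evaluation.

## III. Mathematical Models

Fix $K\ge2$, a rational probability vector $\pi$, a symmetric $K\times K$ matrix $Q$, and distributions $p_1,\dots,p_K$ on a finite alphabet. All entries of $\pi$, $Q$ and the $p_k$ are positive. We let $n\to\infty$ with every $\pi_kn$ an integer. Let $\mathcal Y\subset[K]^n$ be the set of labelings with composition $\pi n$.

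**Definition 1** (SBM with side information, SBMSI)**.** *The labeling $Y$ is uniform on $\mathcal Y$. Given $Y$, the edges $Z_{ij}\sim\mathrm{Bern}(\alpha Q_{Y_iY_j})$, $i<j$, and the features $X_{i1},\dots,X_{im}\sim p_{Y_i}$ are all independent. We assume*
$$\alpha\to\alpha_0<1/\max_{k,l}Q_{kl},\qquad d:=\alpha n\to\infty,\qquad m/d\to\gamma\in(0,\infty).$$

The dense and sparse models of [1] have $d=n$ and $d=\log n$. Taking all $p_k$ equal removes the side information. A *symmetry* is a permutation of $[K]$ that preserves $\pi$, $Q$ and $(p_k)$.

**Definition 2** (Error probability with tolerance $r$)**.** *For an estimator $\hat Y(Z,X)\in[K]^n$, let*
$$P_r(\hat Y)=P\big(\min_\sigma\mathrm{dist}(\hat Y,\sigma\circ Y)>r\big),\qquad P_r^*=\min_{\hat Y}P_r(\hat Y),$$
*where $\sigma$ ranges over the permutations of $[K]$.*

Our upper bounds only use permutations that are symmetries. So when the $p_k$ are distinct, all results also hold without the minimum over $\sigma$, which is the convention of [1].

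For $r=0$, maximum likelihood (ML) over $\mathcal Y$ has error at most $(K!+1)P_0^*$. Indeed, its partition has at least $1/K!$ times the posterior mass of the best partition. Whenever the two differ, the optimal conditional error is therefore at least $1/(K!+1)$.

The tolerance may depend on $n$. We assume throughout that
$$R:=r+1=o(n),\qquad \frac{\log(n/R)}{d}\to\kappa<\infty .$$
For exact recovery, $\kappa=1$ when $d=\log n$, and $\kappa=0$ when $d=\omega(\log n)$.

For $s\in\mathbb R^K$ with $\sum_ks_k=1$, define
$$\psi(s)=\sum_l\pi_l\phi_l(s)-\gamma\log\sum_x\prod_kp_k(x)^{s_k}, \tag{2}$$
$$\phi_l(s)=-\lim_{\alpha\to\alpha_0}\frac1\alpha\log\Big(\alpha\prod_kQ_{kl}^{s_k}+\prod_k(1-\alpha Q_{kl})^{s_k}\Big).$$
If $\alpha_0=0$, then $\phi_l(s)=\sum_ks_kQ_{kl}-\prod_kQ_{kl}^{s_k}$. The function $\psi$ is smooth and concave, and it vanishes at each $\mathbf e_k$. Put
$$\psi_{kl}(u)=\psi((1-u)\mathbf e_k+u\mathbf e_l),\qquad \delta=\min_{k\ne l}\max_{0\le u\le1}\psi_{kl}(u)-\kappa. \tag{3}$$
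The condition $\delta>0$ is the usual Chernoff–Hellinger recovery condition [3].

**Definition 3** (Error exponent)**.** *The set of cost vectors is the convex set*
$$\mathcal C=\{c\in[0,\infty)^K:\ s\cdot c\ge\psi(s)-\kappa\ \text{ for all }s\in\Delta\}. \tag{4}$$
*A configuration consists of an integer $N$, vectors $c_1,\dots,c_N\in\mathcal C$, and a nonempty set $F\subseteq[K]^N$ of words with a common composition. Write $\mathrm{cost}(f)=\sum_ic_i(f_i)$, and define*
$$E_r=\inf\Big\{\max_{f\in F}\mathrm{cost}(f):\ \text{configurations in which }F\text{ has radius}>r\Big\}. \tag{5}$$

Informally, a cost vector describes an ambiguous observation at one node, and $e^{-dc(k)}$ is the price of finding such a node in community $k$. The set $F$ lists explanations of the data that the sizes cannot separate and that no single answer can cover.

By (3) and (4), a cost vector has at most one coordinate below $\delta$. For a configuration, let $f^{\min}$ be the word that takes the cheapest label at each position, with ties going to the smallest label. Then
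$$\mathrm{cost}(f)\ge\delta\,\mathrm{dist}(f,f^{\min}). \tag{6}$$
Concatenating two configurations, with the set of words $F\times F'$, adds their radii and their maximal costs. Hence $R\mapsto E_{R-1}$ is subadditive. Together with (6), this gives
$$R\delta\le E_r\le RE_0<\infty. \tag{7}$$

## IV. Error Exponent for General SBMSI

**Theorem 1.** *If $\delta>0$, then*
$$P_r^*=\exp\big(-(1+o(1))\,E_r\,d\big).$$
*For each fixed $\varepsilon>0$, a polynomial-time estimator that knows the parameters has $P_r(\hat Y)\le\exp(-(1-\varepsilon)E_rd)$ for all large $n$.*

**Theorem 2.** *If $\delta>0$, then*
$$E_0=\min_{k\ne l}\ \min_{c\in\mathcal C}\,\big(c(k)+c(l)\big)=\min_{k\ne l}\ \max_{0\le u\le1}\frac{\psi_{kl}(u)-\kappa}{\max(u,1-u)}. \tag{8}$$
*Moreover, $E_r/(r+1)$ converges as $r\to\infty$, and there is $\rho>0$ such that*
$$E_r\ge(1+\rho)(r+1)\delta\qquad\text{for all }r\ge0. \tag{9}$$

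No estimator can guarantee an exponent better than $(r+1)\delta$ if the sizes are known only to within $r+1$; see the remark after the lower bound below. Thus (9) says that exact knowledge of the sizes improves the exponent by a constant factor at every tolerance.

In the dense model of [1], formula (8) equals $2\psi_{12}(1/2)$, which recovers Theorem 1 of [1]. In the sparse model it answers the question about (1).

**Corollary 1.** *In the sparse model of [1],*
$$\psi_{12}(u)=\frac{a+b-a^ub^{1-u}-a^{1-u}b^u}{2}-\gamma\log\sum_xp_1(x)^{1-u}p_2(x)^u .$$
*If $\max_u\psi_{12}(u)>1$, then ML fails with probability $n^{-E_0+o(1)}$, where $E_0$ is given by (8) with $\kappa=1$. Let $p_*$ be the distribution proportional to $\sqrt{p_1p_2}$. Then $E_0\ge\mu$, with equality if and only if*
$$\tfrac12(\sqrt a-\sqrt b)^2+\gamma\min_{k=1,2}D(p_*\|p_k)\ge1. \tag{10}$$

Condition (10) holds whenever $(\sqrt a-\sqrt b)^2\ge2$, and hence whenever (1) holds. The inequality $\mu\ge0$ is (10) with the minimum replaced by the average. So if $(\sqrt a-\sqrt b)^2<2$ and the two divergences differ, there is an interval of $\gamma$ on which $E_0>\mu>0$.

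### A. Proof of Theorem 1

Call an event *negligible* if its probability is $\exp(-\omega(Rd))$. By (7), such events do not affect the theorem. Implicit constants may depend on the fixed parameters and on $\varepsilon$.

For $s\in\Delta$, define
$$I_k(s)=\psi(s)+\nabla\psi(s)\cdot(\mathbf e_k-s),\qquad c^s(k)=(I_k(s)-\kappa)_+ .$$
Concavity gives $\sum_ks'_kI_k(s)\ge\psi(s')$ for all $s'\in\Delta$, so $c^s\in\mathcal C$. The first lemma shows that finitely many of these vectors suffice.

**Lemma 1.** *For each $\varepsilon>0$ there are $\eta>0$ and a finite set $S\subset\Delta$ with the following property. For $\ell\in\mathbb R^K$, put*
$$J_k(\ell)=\max_{s\in S}\{\psi(s)+s\cdot\ell\}-\ell_k .$$
*Then some $\tau(\ell)\in S$ satisfies*
$$c^{\tau(\ell)}(k)\le(1+\varepsilon)(J_k(\ell)-\kappa-2\eta)_+\qquad\text{for all }k. \tag{11}$$
*In particular, each $c\in\mathcal C$ has an $s\in S$ with $c^s\le(1+\varepsilon)c$ coordinatewise.*

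*Proof.* Fix $s\in\Delta$. For all $s'$ near $s$ and all small $\eta$,
$$c^s(k)\le(1+\varepsilon)(I_k(s')-\kappa-3\eta)_+\qquad\text{for all }k.$$
This is trivial if $c^s(k)=0$, and follows from continuity otherwise. By compactness, one $\eta$ and finitely many $s$ serve all $s'\in\Delta$. Let $S$ consist of these points and the grid $\Delta\cap M^{-1}\mathbb Z^K$, for a large integer $M$.

Given $\ell$, let $s'$ maximize $\psi(s)+s\cdot\ell$ over $\Delta$. Optimality gives $(\nabla\psi(s')+\ell)\cdot(\mathbf e_k-s')\le0$, that is,
$$I_k(s')\le\psi(s')+s'\cdot\ell-\ell_k .$$
Round the coordinates of $s'$ down to multiples of $1/M$, and move the leftover mass to a coordinate where $\ell$ is largest. This does not decrease $s'\cdot\ell$, and for large $M$ it changes $\psi$ by at most $\eta$. Hence $I_k(s')\le J_k(\ell)+\eta$, which proves (11).

For the last claim take $\ell=-c$. By (4), $J_k(-c)\le\kappa+c(k)$. □

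We will use the counting bound
$$\binom nu\le\frac{n^u}{u!}\le(n/R)^ue^R. \tag{12}$$

**Lemma 2.** *Let a graph on $[n]$ have independent edges of probability $O(\alpha)$, and let $R\le u_n=o(n)$. Outside a negligible event, the following hold uniformly.*

*(a) $Z(U)=o(d(|U|+R))$ for all $|U|\le3u_n$.*

*(b) For each fixed $\beta>0$ and all $|T|\le u_n$,*
$$\sum_{i:\,Z(i,T)\ge\beta d}Z(i,T)=o(d(|T|+R)).$$

*Proof.* Let $\xi=(\log(n/u_n))^{-1/2}\to0$. For $|U|=u\le3u_n$ and $x=\xi d(u+R)$, the Chernoff bound gives
$$P(Z(U)\ge x)\le\Big(\frac{O(\alpha u^2)}{x}\Big)^x\le\Big(\frac{O(u_n)}{\xi n}\Big)^x\le\exp\Big(-\frac{d(u+R)}{2\xi}\Big).$$
By (12) there are $e^{O(du)+R}$ such sets. A union bound proves (a).

For (b), let $H=\{i:Z(i,T)\ge\beta d\}$ and choose $H'\subseteq H$ of size $\min(|H|,|T|+R)$. Then
$$\beta d|H'|\le\sum_{i\in H'}Z(i,T)\le2Z(H'\cup T)\le4\xi d(|T|+R).$$
Once $4\xi<\beta$, this forces $H'=H$, and (b) follows. □

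Fix a labeling $y$ and a set $U$ of $O(R)$ nodes. The *row* of $i\in U$ consists of its features and the variables $Z_{ij}$ with $j\notin U$. These rows are independent. Let $P_k$ be the law of the row of a node with label $k$. By (2),
$$\sum_{w}\prod_kP_k(w)^{s_k}=\exp\big(-d(\psi(s)+o(1))\big), \tag{13}$$
where $w$ ranges over the values of a row. This holds locally uniformly on $\{\sum_ks_k=1\}$. For $s\in\Delta$, let $P_s$ be the law proportional to $\prod_kP_k^{s_k}$. It is a product law whose edge probabilities lie between $\alpha\min Q_{kl}$ and $\alpha\max Q_{kl}$.

We now plant ambiguous nodes. Let $N=O(R)$, $s_1,\dots,s_N\in S$ and $f\in[K]^N$. For a tuple $v$ of $N$ distinct nodes, define a law $\tilde P_v$ for the data, with rows taken relative to $U=\{v_1,\dots,v_N\}$. Independently:

- the row of $v_i$ has law $P_{s_i}$;
- each pair inside $v$ is an edge with probability $\alpha Q_{11}$;
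- all other variables follow the model.

Under $\tilde P^f$, the labeling $Y$ is uniform on $\mathcal Y$, the tuple $v$ is uniform subject to $Y_{v_i}=f_i$ for all $i$, and the data have law $\tilde P_v$.

**Lemma 3.** *Let $\mathrm{cost}(f)=\sum_ic^{s_i}(f_i)$. If an event $\mathcal A$ determined by $(Y,Z,X)$ has $\tilde P^f(\mathcal A)\ge K^{-N}$, then*
$$P(\mathcal A)\ge\exp\big(-d(\mathrm{cost}(f)+o(R))\big).$$

*Proof.* Condition on $Y=y$. The likelihood ratio $L$ of $\tilde P^f$ to $P$ is the average of $L_{v'}=\tilde P_{v'}/P$ over the admissible tuples $v'$. We bound $L$ under $\tilde P_v$ for a fixed $v$.

Let $\mathcal G$ be generated by the features of $v$ and the pairs touching $v$. Put
$$\Lambda_i=\sum_{s\in S}\frac{P_s}{P_{f_i}}(\text{row of }v_i),\qquad W=\prod_{i=1}^N(1+e^{-\kappa d}\Lambda_i).$$
Each $L_{v'}$ is a product over features and pairs. The variables outside $\mathcal G$ follow the model, so their factors have mean one. The remaining factors form a product of one term of $\Lambda_i$ for each $v_i$ that occurs in $v'$, up to corrections on the pairs inside $v\cup v'$ that touch $v$.

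The correction for one pair is $O(1)$ if it is an edge and $1+O(\alpha)$ otherwise. Apply Lemma 2(a) to the graph of edges touching $v$, and note that $\alpha N^2=o(Rd)$. Outside a negligible event in $\mathcal G$, we obtain for all $v'$
$$\tilde{\mathbb E}_v[L_{v'}\mid\mathcal G]\le e^{o(Rd)}\prod_{i:\,v_i\in v'}\Lambda_i .$$
The fraction of admissible tuples that contain $j$ given nodes is at most $(N/(n\min_k\pi_k))^j\le e^{-\kappa dj+o(Rd)}$. Summing over the possible intersections with $v$ gives
$$\tilde{\mathbb E}_v[L\mid\mathcal G]\le e^{o(Rd)}W. \tag{14}$$

For fixed $\theta\in(0,1)$ and $s,s'\in S$, (13) gives
$$\begin{aligned}\frac1d\log\mathbb E_{P_s}\big[(P_{s'}/P_k)^\theta\big]&=\psi(s)+\theta\psi(s')-\psi(s+\theta(s'-\mathbf e_k))+o(1)\\&\le\theta I_k(s)+O(\theta^2)+o(1).\end{aligned}$$
The inequality uses Taylor's formula and $\psi(s')\le\psi(s)+\nabla\psi(s)\cdot(s'-s)$. Since the rows are independent and $x\mapsto x^\theta$ is subadditive,
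$$\tilde{\mathbb E}_vW^\theta\le\exp\big(d(\theta\,\mathrm{cost}(f)+O(\theta^2R)+o(R))\big).$$

Fix $\beta>0$ and take $\theta$ small. By Markov's inequality, $W\le e^{d(\mathrm{cost}(f)+\beta R)}$ except with probability $e^{-\Omega(Rd)}$. By (14) and the conditional Markov inequality, $L\le e^{d(\mathrm{cost}(f)+2\beta R)}$ except with probability $e^{-\Omega(Rd)}\le K^{-N}/2$. These bounds are uniform in $y$ and $v$. Therefore
$$P(\mathcal A)\ge\tfrac12K^{-N}e^{-d(\mathrm{cost}(f)+2\beta R)} .$$
Since $\beta$ is arbitrary and $N=o(Rd)$, the lemma follows. □

*Proof of the lower bound on $P_r^*$.* By (5) and Lemma 1, there is a configuration of radius greater than $r$ with vectors $c^{s_i}$, $s_i\in S$, and all costs at most $t=(1+\varepsilon)^2E_r$.

We first reduce its length to $O(R)$. Group the positions by $s_i$, and close $F$ under permutations within groups. This preserves the composition and the cost bound. Suppose some group has more than $r+2t/\delta$ positions, and let $i$ be one of them. Keep only the words with $f_i=f_i^{\min}$, and delete position $i$. The resulting set $F'$ is nonempty by (6), and is still invariant within groups.

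We claim that $F'$ has radius greater than $r$. Otherwise, take a word within distance $r$ of all of $F'$, and extend it to a word $z$ by setting $z_i=f^{\min}_i$. By (6), $\mathrm{dist}(z,f^{\min})\le r+t/\delta$. So for each $f\in F$, the group contains a position $j$ with $f_j=z_j=f^{\min}_j$. Exchanging $f_i$ and $f_j$ produces a kept word at the same distance from $z$. Hence $\mathrm{dist}(f,z)\le r$ for all $f\in F$, a contradiction. Repeating the deletion gives $N\le|S|(r+2t/\delta)=O(R)$.

Because the words of $F$ share a composition, the laws $\tilde P^f$ can be coupled. Draw $v$ uniformly, label the other nodes uniformly with the leftover composition, and draw the data from $\tilde P_v$. None of this depends on $f$. Let $Y^f$ be the labeling completed by placing $f$ on $v$.

Suppose that $\mathrm{dist}(\hat Y,\sigma_f\circ Y^f)\le r$ for every $f\in F$. Since $2r+N=o(n)$, all the $\sigma_f$ equal one permutation $\sigma$. Then the restriction of $\sigma^{-1}\circ\hat Y$ to $v$ is within distance $r$ of all of $F$, which is impossible.

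So $\hat Y$ always fails for at least one $f$, and some $f$ has $\tilde P^f(\text{failure})\ge K^{-N}$. Lemma 3 gives $P_r(\hat Y)\ge e^{-d(t+o(R))}$. Now let $\varepsilon\to0$. □

*Remark.* The proof of Lemma 3 only needs sizes $\pi_kn+o(n)$. Let $k,l,u$ attain (3) and put $s=(1-u)\mathbf e_k+u\mathbf e_l$, so that $c^s(k)=c^s(l)=\delta$. Use the same coupling with $F=\{k,l\}^R$ and a fixed composition outside $v$. It shows that every estimator fails with probability at least $e^{-(1+o(1))R\delta d}$ on some labeling whose sizes are within $R$ of $\pi n$. This is the comparison made after Theorem 2.

The upper bound starts from a rough estimate that is extremely reliable.

**Lemma 4.** *Let $\zeta=(R/n+1/d)^{1/4}$. A polynomial-time algorithm finds a labeling that, outside a negligible event, is within distance $O(\zeta n)$ of $\sigma\circ Y$ for some symmetry $\sigma$.*

*Proof.* Condition on $Y=y$. Let $B_{ij}=\alpha Q_{y_iy_j}$, and let $\nu_i$ be the empirical distribution of the features of $i$. We use Bernstein's inequality for the edges and Hoeffding's inequality for the features, each with a union bound over $e^{O(n)}$ sign patterns. Since $\zeta^2d\to\infty$, they give
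$$\max_{x,x'\in\{\pm1\}^n}x^\top(Z-B)x'\le\zeta nd,\qquad\sum_i\|\nu_i-p_{y_i}\|_1\le\zeta n,$$
except with probability $e^{-\Omega(\zeta^2nd)}$. This is negligible because $\zeta^2n/R\to\infty$.

Minimize $\|Z-M\|_F^2$, to additive error $1$, over matrices $M_{ij}=\alpha\langle g_i,g'_j\rangle$ whose vectors have norm at most $1+\|Q\|_F$. This is a semidefinite program, and $B$ is feasible. Grothendieck's inequality (see [14]) states that
$$\Big|\sum_{i,j} A_{ij}\langle g_i,g_j'\rangle\Big|\le2\max_{x,x'\in\{\pm1\}^n}x^\top Ax'$$
for every real matrix $A$ and all vectors of norm at most one. Therefore
$$\|M-B\|_F^2\le2\langle Z-B,M-B\rangle+1=O(\zeta d^2).$$

Form the points $w_i=(M_{i\cdot}/(\alpha\sqrt n),\nu_i)$ and the ideal points $\bar w_k=((Q_{ky_j})_j/\sqrt n,p_k)$. Then $\sum_i\|w_i-\bar w_{y_i}\|^2=O(\zeta n)$. The distances between the $\bar w_k$ are positive constants, because $\bar w_k=\bar w_l$ would give $\psi_{kl}\equiv0$ and $\delta\le0$.

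By exhaustive search, choose $K$ of the $w_i$ as centers so as to minimize the sum of squared distances to the nearest center. Taking the point of each community closest to its ideal point shows that the optimum is $O(\zeta n)$. Hence all but $O(\zeta n)$ nodes are assigned a center whose distance from $\bar w_{y_i}$ is less than a third of the smallest separation. Each of these $K$ disjoint balls then contains exactly one center. So the clusters agree with the communities outside $O(\zeta n)$ nodes.

Under the correct naming of the clusters, their proportions, the block averages of $M/\alpha$, and the averages of the $\nu_i$ are within $o(1)$ of $(\pi,Q,p)$. Choose the naming that fits best. For large $n$ it differs from the correct one by a symmetry. □

**Lemma 5.** *Fix $\varepsilon>0$ and take $S$ from Lemma 1. A polynomial-time algorithm finds $s_1,\dots,s_n\in S$ with the following property. For any sequence $t=\Theta(R)$, with probability at least $1-e^{-d(t-o(R))}$, some symmetry $\sigma$ satisfies*
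$$\sum_ic^{s_i}(\sigma(Y_i))<(1+2\varepsilon)t .$$

*Proof.* For a labeling $z$, define $\ell_i^z\in\mathbb R^K$ by
$$d\,\ell_i^z(k)=\sum_{j\ne i}\log\big[(\alpha Q_{kz_j})^{Z_{ij}}(1-\alpha Q_{kz_j})^{1-Z_{ij}}\big]+\sum_{j=1}^m\log p_k(X_{ij}).$$
Start with the labeling $z$ of Lemma 4. In each round, compute $s_i=\tau(\ell_i^z)$ for all $i$, and then replace every $z_i$ by the cheapest label of $c^{s_i}$. Output the $s_i$ of round $\lceil\log_2n\rceil+1$.

*Step 1: the true labels.* Condition on $Y=y$ and let
$$\Gamma=\sum_i\big(J_{y_i}(\ell_i^y)-\kappa-\eta\big)_+ .$$
If $\Gamma\ge t$, then some set $U$ with $|U|\le\lceil t/\eta\rceil$ satisfies
$$\sum_{i\in U}J_{y_i}(\ell_i^y)\ge t+\kappa|U| .$$
To see this, take all indices of positive terms, or any $\lceil t/\eta\rceil$ of them if there are more.

Let $\ell_i^U(k)=d^{-1}\log P_k(\text{row of }i)$, with rows relative to $U$. The function $J_k$ is Lipschitz, and it is unchanged when a constant is added to all coordinates. So replacing $\ell_i^y$ by $\ell_i^U$ changes the last sum by $O(Z(U)/d+|U|^2/n)$. By Lemma 2(a), this is $o(R)$ for all such $U$, outside a negligible event.

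The vectors $\ell_i^U$, $i\in U$, are independent. By (13), $\mathbb E\exp(dJ_{y_i}(\ell_i^U))\le|S|e^{o(d)}$. Markov's inequality and (12) now give
$$P(\Gamma\ge t)\le e^{-\omega(Rd)}+\sum_{u\le\lceil t/\eta\rceil}(n/R)^ue^Re^{-d(t+\kappa u-o(R))}\le e^{-d(t-o(R))}.$$
For a symmetry $\sigma$, the data have the same law under $\sigma\circ y$ as under $y$. A union bound covers all symmetries. After renaming $y$, we may therefore assume that $\Gamma<t$ and that the initial labeling is within distance $O(\zeta n)$ of $y$.

*Step 2: the iteration.* Let $u_n$ be a large constant times $\zeta n+R$. Suppose $z$ differs from $y$ exactly on a set $T$ with $|T|\le u_n$. Then
$$|J_k(\ell_i^z)-J_k(\ell_i^y)|=O\big(Z(i,T)/d+|T|/n\big).$$
For a small constant $\beta$, this is at most $\eta$ at every node with $Z(i,T)<\beta d$. Lemma 2(b) controls the sum over the other nodes. Thus (11) gives, simultaneously for all such $z$,
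$$\sum_ic^{\tau(\ell_i^z)}(y_i)\le(1+\varepsilon)\Gamma+o(|T|+R). \tag{15}$$
By (6), the next error set has size at most $|T|/2+(1+2\varepsilon)t/\delta$ for large $n$. The error sets therefore stay below $u_n$, and they have size $O(R)$ after $\lceil\log_2n\rceil$ rounds. Applying (15) in the last round proves the lemma. □

*Proof of the upper bound on $P_r^*$.* With the output of Lemma 5, form the nested lists
$$\mathcal L_x=\Big\{y\in\mathcal Y:\sum_ic^{s_i}(y_i)\le x\Big\}.$$
Take the largest nonempty list of radius at most $r$, and output a word within distance $r$ of all its members. If there is no such list, output anything.

Each nonempty list is a configuration. By (5), it has radius at most $r$ whenever $x<E_r$. So the estimator succeeds whenever some $\sigma\circ Y\in\mathcal Y$ has cost below $E_r$. Lemma 5 with $t=E_r/(1+2\varepsilon)$ bounds its error by $\exp(-d(E_r/(1+2\varepsilon)-o(R)))$. Since $\varepsilon$ is arbitrary, this gives the claimed exponent.

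It remains to check the running time. Membership in $\mathcal L_x$ depends only on the table that counts nodes by $(s_i,y_i)$. The largest distance from a word $z$ to a list depends only on the corresponding table of $z$. It is found by enumerating the tables that count nodes by $(s_i,y_i,z_i)$, of which there are at most $(n+1)^{|S|K^2}$. □

### B. Proof of Theorem 2 and Corollary 1

*Proof of (8).* Take $N=2$, $c_1=c_2=c$ and $F=\{(k,l),(l,k)\}$. This gives $E_0\le c(k)+c(l)$. Conversely, two distinct words with the same composition differ in at least two positions. Each such position contributes at least $\min_{k\ne l}\min_c(c(k)+c(l))$ to the sum of their costs. This proves the first equality.

Fix $k\ne l$ and let $h=\psi_{kl}-\kappa$. By (4), every $c\in\mathcal C$ satisfies
$$c(k)+c(l)\ge h(u)/\max(u,1-u)\qquad\text{for all }u\in[0,1].$$
We show that equality occurs for some $u$ and $c$. For $s=(1-u)\mathbf e_k+u\mathbf e_l$, put
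$$A(u)=I_k(s)-\kappa=h(u)-uh'(u),\qquad B(u)=I_l(s)-\kappa=h(u)+(1-u)h'(u).$$
Then $(1-u)A+uB=h$. By concavity, $A$ is nondecreasing and $B$ is nonincreasing. The maximizer $u^*$ of $h$ lies in $(0,1)$, and $A(u^*)=B(u^*)\ge\delta$.

If $A(1/2)\ge0$ and $B(1/2)\ge0$, then $u=1/2$ gives $c^s(k)+c^s(l)=2h(1/2)$. If $A(1/2)<0$, then $A(u)=0$ for some $u\in(1/2,u^*)$. At that point $c^s(k)+c^s(l)=B(u)=h(u)/u$. The case $B(1/2)<0$ is symmetric. □

*Proof of the remaining claims of Theorem 2.* Convergence follows from subadditivity and Fekete's lemma.

For (9), choose $\lambda>0$ such that the maximizers $u^*$ of all pairs lie in $[\lambda,1-\lambda]$, and let $\beta>0$ be small. By (4), if one coordinate of $c\in\mathcal C$ is below $(1-\beta)\delta$, then all the others are at least $(1+\lambda\beta)\delta$.

Suppose a configuration has radius at least $R$ and all costs at most $(1+\beta^2)R\delta$. Let
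$$V=\{i:\min_kc_i(k)\ge(1-\beta)\delta\}.$$
Some $f^\circ\in F$ differs from $f^{\min}$ in at least $R$ positions. Each of these costs at least $\delta$, and those outside $V$ cost at least $(1+\lambda\beta)\delta$. So at most $\beta R/\lambda$ of them lie outside $V$, and $|V|\ge(1-\beta/\lambda)R$.

Every word pays at least $(1-\beta)\delta|V|$ on $V$. It follows that $|V|\le(1+O(\beta))R$, and that every $f\in F$ differs from $f^{\min}$ in only $O(\beta)R$ positions outside $V$. These constants depend only on $\lambda$. Since the words share a composition, their label counts on $V$ differ by $O(\beta)R$.

Let $k$ be the most frequent label of $f^\circ$ on $V$. The word equal to $k$ on $V$ and to $f^{\min}$ elsewhere is within distance $(1-1/K+O(\beta))R$ of all of $F$. For small $\beta$ this is less than $R$, a contradiction. Thus (9) holds with $\rho=\beta^2$. □

*Proof of Corollary 1.* The exponent of ML follows from Theorems 1 and 2 and the comparison after Definition 2. In the notation above, $2h(1/2)=\mu$, so $E_0\ge\mu$. Direct differentiation shows that $A(1/2)$ and $B(1/2)$ are the two numbers
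$$\tfrac12(\sqrt a-\sqrt b)^2+\gamma D(p_*\|p_k)-1,\qquad k=1,2.$$
If both are nonnegative, the proof of (8) gives $E_0=\mu$. If $A(1/2)<0$, then $h(u)/u$ has derivative $-4A(1/2)>0$ at $u=1/2$, so $E_0>\mu$. The case $B(1/2)<0$ is symmetric. □

## V. Error Rate for Two Communities

For $K=2$, the infimum over sets of words in (5) can be removed. Using powers to denote repeated letters, define $R$ words of length $2R$ by
$$f^{(i)}=1^{\,i-1}\,2^{\,i}\,1^{\,R+1-i}\,2^{\,R-i},\qquad i\in[R].$$
Call cost vectors $c_1,c_2,\dots$ *ordered* if $c_j(2)-c_j(1)$ is nonincreasing in $j$.

**Theorem 3.** *Let $K=2$ and $\delta>0$.*

*(a) The exponent is the value of the convex program*
$$E_r=\inf_{c_1,\dots,c_{2R}\in\mathcal C\ \mathrm{ordered}}\ \max_{i\in[R]}\ \mathrm{cost}(f^{(i)}). \tag{16}$$

*(b) $E_1=2E_0$, and for every $r\ge1$,*
$$E_r\ge\max\Big\{\lfloor r/2\rfloor+\frac32,\ \frac{2r+1}3\Big\}E_0 .$$

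*(c) The smallest value of $P_r(\hat Y)$ among estimators with values in $\mathcal Y$ is*
$$\exp\big(-(1+o(1))(\lfloor r/2\rfloor+1)E_0\,d\big).$$

Thus every estimator with the correct community sizes, including the ML estimator of [1], has a strictly suboptimal exponent for each $r\ge1$. As $r\to\infty$, it loses at least a quarter of the exponent. For example, in Corollary 1 under (10), ML makes more than one mistake with probability $n^{-\mu+o(1)}$. The optimal estimator does so with probability $n^{-2\mu+o(1)}$.

### A. Proof of Theorem 3

A *shift* exchanges a letter 2 with a letter 1 to its right. For ordered cost vectors, a shift does not increase the cost. A *cut* is a word in which all ones precede all twos.

**Lemma 6.** *If $F$ is closed under shifts and has radius at most $r$, then some cut is within distance $r$ of all of $F$.*

*Proof.* Let $z$ be within distance $r$ of all of $F$, and let $z'$ be obtained from $z$ by a shift at positions $j<j'$. Take $f\in F$. If $(f_j,f_{j'})=(2,1)$, the same shift gives $f'\in F$, and $\mathrm{dist}(f,z')=\mathrm{dist}(f',z)\le r$. Otherwise $\mathrm{dist}(f,z')\le\mathrm{dist}(f,z)\le r$. Repeated shifts turn $z$ into a cut. □

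For $|x|\le R$, let $z^{(x)}=1^{R+x}2^{R-x}$. Put $x_i=2i-1-R$, so that $x_i$ runs through $-r,-r+2,\dots,r$. Moving the cut through the four blocks of $f^{(i)}$ gives
$$\mathrm{dist}(f^{(i)},z^{(x)})=\max\{|x|,\ r+2-|x-x_i|\}. \tag{17}$$

*Proof of (a).* Take ordered $c_1,\dots,c_{2R}$ and let $t=\max_i\mathrm{cost}(f^{(i)})$. The words with $R$ ones and cost at most $t$ form a set $F$ that is closed under shifts. Every $x$ is within $1$ of some $x_i$. So by (17), every cut is at distance at least $r+1$ from some $f^{(i)}\in F$. By Lemma 6, $F$ has radius greater than $r$, and $E_r\le t$.

Conversely, take any configuration of radius greater than $r$ and maximal cost $t$, and permute its positions so that it is ordered. Let its words have $N_1$ ones and $N_2$ twos. Comparing with the two constant words shows that $N_1,N_2\ge R$.

Fix $i\in[R]$ and consider the cut with $N_1+x_i$ ones. Some $f\in F$ is at distance more than $r$ from it. Suppose $f$ has $q$ twos before the cut point and $q'$ ones after it. Then $q-q'=x_i\equiv r\pmod2$, so $q+q'\ge r+2$ and $q\ge i$.

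Perform $q-i$ shifts across the cut point, and then sort each side by shifts. The result is the word $1^{N_1-R}f^{(i)}2^{N_2-R}$, whose cost is at most $t$. Costs are nonnegative. So the $2R$ cost vectors at positions $N_1-R+1,\dots,N_1+R$ give every $f^{(i)}$ a cost of at most $t$. This proves (16). □

*Proof of (b).* Take ordered cost vectors, and let $w_j$ be the point of $[0,1]$ nearest to
$$\frac{c_j(2)-c_j(1)+E_0}{2E_0}.$$
By (8), $c_j(1)+c_j(2)\ge E_0$. Hence $c_j(2)\ge E_0w_j$ and $c_j(1)\ge E_0(1-w_j)$.

Let $\theta$ be uniform on $(0,1)$, and let $z$ have label 1 exactly where $w_j>\theta$. Since $w_j$ is nonincreasing, $z$ is a cut, and $\mathrm{cost}(f)\ge E_0\,\mathbb E\,\mathrm{dist}(f,z)$ for every word $f$. By (16), every probability vector $(\lambda_i)$ therefore satisfies
$$E_r\ge E_0\min_x\sum_i\lambda_i\,\mathrm{dist}(f^{(i)},z^{(x)}). \tag{18}$$

Let $0\le g\le r$ with $g\equiv r\pmod2$, and put weight $1/2$ on each of $x_i=g$ and $x_i=-g$. By (17), the average distance is at least $r+2-g$ when $|x|\le g$. When $|x|>g$, it is at least $\frac12\big((r+2-|x|+g)+|x|\big)$. Thus
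$$E_r\ge E_0\min\{r+2-g,\ (r+2+g)/2\}.$$
Choosing $g$ within $1$ of $(r+2)/3$ gives $E_r\ge(2r+1)E_0/3$. Choosing $g=1$ for odd $r$, and $g=2$ for even $r\ge4$, gives $E_r\ge(\lfloor r/2\rfloor+2)E_0$. With (7), this also proves $E_1=2E_0$.

For $r=2$, use the weights $(1/4,1/2,1/4)$ in (18). The average distances at $|x|=0,1,2,3$ are $3,\frac52,\frac52,3$, so $E_2\ge\frac52E_0$. □

*Proof of (c).* Let $q=\lfloor r/2\rfloor+1$. For the upper bound, apply Lemma 5 with $t=qE_0/(1+2\varepsilon)$ and output the cheapest labeling in $\mathcal Y$. On the event of that lemma, both the output and $\sigma\circ Y$ cost less than $qE_0$. By (8), each position where they differ contributes at least $E_0$ to the sum of their costs. Their distance is therefore less than $2q$. It is even, so it is at most $2q-2\le r$.

For the lower bound, the proof of (8) gives $s$ with $c^s(1)+c^s(2)=E_0$, and we may add $s$ to $S$. Use the coupling from the proof of Theorem 1, with $N=2q$, all $s_i=s$, and $F$ the set of all words with $q$ ones. Every word of $F$ costs $qE_0$.

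Suppose $\hat Y\in\mathcal Y$ succeeds for every $f\in F$. As before, a single $z=\sigma^{-1}\circ\hat Y$ is within distance $r$ of all the $Y^f$. Since $r=o(n)$, the permutation $\sigma$ preserves $\pi$, so $z\in\mathcal Y$.

Let $z$ have $q+x$ ones on $v$. To have the correct sizes, it must make at least $|x|$ mistakes outside $v$. On $v$, some $f\in F$ differs from it in $2q-|x|$ positions. The total is at least $2q>r$, a contradiction. Hence some $f$ has $\tilde P^f(\text{failure})\ge2^{-N}$, and Lemma 3 gives $P_r(\hat Y)\ge e^{-d(qE_0+o(R))}$. □

## VI. Conclusion

We have determined the optimal error exponent of the SBM with side information and known community sizes, at every tolerance $r=o(n)$ above the recovery threshold. For exact recovery, the exponent has the closed form (8) and is attained by maximum likelihood. For two communities and any positive tolerance, it can be attained only by estimators that violate the size constraint. The results are first order in the exponent, and they assume known parameters and features with a common finite support. For $K\ge3$ and $r\ge1$ the formula remains variational, and it would be interesting to find a reduction like (16).
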